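# How Deep Must a Message-Passing GNN of a Given Width Be to Escape Over-Squashing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing is the failure of a message-passing graph neural network (MPGNN) to combine distant features through node states of fixed dimension. Existing lower bounds assume finite precision or bounded derivatives, and they do not determine the depth that a given graph requires. We determine this depth for uniform approximation, up to a factor $O(\log^3 n)$, on every $n$-node graph and at every width above a constant multiple of the feature dimension. The answer is the time needed to route a worst-case permutation when each node has capacity proportional to the width. Below this depth, no network with continuous local functions beats a constant predictor on a simple equality test, even with infinite precision and unbounded weights. Above it, every continuous node-level function can be approximated. In particular, constant width and depth $O(\log^2 n)$ are universal on bounded-degree expanders. At constant width the optimal depth is the inverse vertex expansion up to logarithmic factors, with or without a virtual node. Allowing a failure probability $p_f$ removes the obstruction. For scalar features, width one, depth twice the diameter, and about $\log(n/p_f)$ random bits suffice, and this number of bits is essentially necessary.

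## 1 Introduction

Message-passing graph neural networks (MPGNNs) [13] are a standard tool for learning on molecules, meshes and relational data. Their best-known weakness on long-range tasks is *over-squashing*: many features must pass through a few vectors of fixed dimension [3]. A basic theoretical question is which property of the graph causes this failure, and how much depth or width repairs it.

There are two main approaches. The first counts bits and proves lower bounds on specially built graphs at finite precision [3, 21]; see also the transcript-counting argument in [22]. The second assumes bounded derivatives and bounds the sensitivity of one node to another by curvature [28], effective resistance [6] or commute time [11, 12]. The two approaches identify different causes, as discussed in [4]. For instance, expanders have exponentially growing receptive fields, which is the original explanation of over-squashing, yet they are also used as a remedy [10, 25]. Neither approach supplies a matching construction. To our knowledge, no graph parameter was known to be both necessary and sufficient.

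We study the question in terms of expressive power. Fix a graph with $n$ nodes, each carrying $s$ real features, and fix the width $w$. We ask for the least depth $d$ at which MPGNNs approximate every continuous function of the features. Counting bits gives no lower bound here, because one real number can hold arbitrarily many bits. The standard constructions either gather all features at one node or compute the $2ns+1$ sums of Kolmogorov's theorem [17], and both need $dw=\Omega(ns)$ on every graph. The universality theorem for expander-based transformers [25] concerns $L^p$ error and does not bound the depth independently of the accuracy.

Our starting point is the work of Cui, Guo, Wei and Su [8] on simulating one Weisfeiler-Lehman step at finite precision. They observe that a network which must be correct on all inputs solves an Equality problem across a bottleneck, while a network that may occasionally fail can hash with a short random seed. We apply this idea to the approximation of real functions. Accordingly, we separate *deterministic* approximation, in which one network is accurate on all inputs, from *bounded-error randomized* approximation, in which a random network is accurate on each input with high probability.

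Table 1 lists our results. The deterministic depth is governed by the *routing time* $Q(G,w/s)$, defined in Section 2.3. Depth $\Omega(Q/\log^2 n)$ is necessary (Theorem 3.1) and depth $O(Q\log n)$ is sufficient (Theorem 3.2). At width $\Theta(s)$ this becomes a characterization by vertex expansion (Corollary 3.3). With bounded error, the diameter is the only remaining obstacle (Theorem 4.1), provided the seed is long enough (Theorem 4.2).

**Table 1.** Depth needed for universality. Here $D$ is the diameter, $\phi$ the vertex expansion, $R$ the number of random bits, $p_f$ the failure probability, and $C_0$ an absolute constant.

| Setting | Assumptions | Results |
|---|---|---|
| Deterministic | $w\ge s$ | $d=\Omega(Q(G,w/s)/\log^2 n)$ (Thm. 3.1) |
| | $w\ge C_0s$ | $d=O(Q(G,w/s)\log n)$ (Thm. 3.2) |
| | $C_0s\le w=O(s)$ | $d=\Omega(1/\phi)$ and $d=O(\log^4 n/\phi)$ (Cor. 3.3) |
| | $w\ge C_0s$, bounded-degree expander | $d=O(\log^2 n)$ (Cor. 3.3) |
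| Bounded-error randomized | none | $d=2D$, $w=1$, $R=\lceil\log\frac{ns}{p_f}\rceil$ (Thm. 4.1) |
| | tree, $dw\le ns/32$ | $R\ge\log\frac{ns}{64p_fdw}$ (Thm. 4.2) |

Several tools come from earlier work. Abelson [1] studied protocols with smooth real messages. Topological lower bounds on latent dimension were proved for set pooling by Wagstaff et al. [29] and, through the Borsuk-Ulam theorem, by Syed et al. [27]. Cuts that move over time are due to Peleg and Rubinovich [24] and Das Sarma et al. [9]. Haeupler, Wajc and Zuzic [14, 15] related such cuts to routing in networks with bounded bit rates. Our parameter $Q$ is a node-capacity analogue of their shortcut quality, and Lemma A.4 adapts their argument. The main new ingredient is the upper bound, a continuous universal approximator that uses only $O(s)$ coordinates per node and $O(\log n)$ rounds of exchanges.

## 2 Preliminaries and Problem Setup

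### 2.1 Notation

Graphs $G=(V,E)$ are simple, undirected and connected, with $n\ge2$ nodes and diameter $D$. Logarithms have base two. For a path $P$, we write $|P|$ for its number of edges. For $y:V\to\mathbb R$, we write $y(P)$ for the sum of $y$ over the nodes of $P$, and $y(V)$ for the total.

Let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$. The *vertex expansion* is
$$\phi(G)=\min_{0<|U|\le n/2}\frac{|\partial U|}{|U|}.$$
An input is $X=(x_v)_{v\in V}$ with $x_v\in[0,1]^s$. All norms are maximum norms.

### 2.2 Message-Passing Graph Neural Networks

An MPGNN of **depth** $d$ and **width** $w$ starts from $h_v^{(0)}=\mathrm{ENC}_v(x_v)$ and computes
$$h_v^{(t)}=\mathrm{UPD}^{(t)}_v\Big(h_v^{(t-1)},\ \sum_{u\in N(v)}\mathrm{MSG}^{(t)}_{u,v}\big(h_u^{(t-1)},h_v^{(t-1)}\big)\Big),\qquad t=1,\dots,d. \tag{1}$$
Node $v$ outputs $\mathcal N(X)_v=\mathrm{DEC}_v(h_v^{(d)})$. States and messages lie in $\mathbb R^w$. All local functions are continuous and otherwise unrestricted.

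The dependence of the local functions on $u$ and $v$ models node identifiers, as in [21]. It can be realized by shared functions and one extra coordinate. States range over compact sets, so the local functions can be replaced by large enough multilayer perceptrons at an arbitrarily small loss. Mean aggregation is a special case of (1), and so is softmax attention over neighbors after doubling the width. Our lower bounds also hold, with the same proofs, for max aggregation.

### 2.3 Routing Time

A *routing* of a permutation $\pi$ of $V$ consists of one path from $v$ to $\pi(v)$ for every $v$. Its *dilation* is the largest number of edges on a path. Its *congestion* is the largest number of paths that contain a common node. For $b\ge1$, the **routing time** is
$$Q(G,b)=\max_{\pi}\ \min_{\text{routings of }\pi}\Big(\text{dilation}+\frac{\text{congestion}}{b}\Big).$$
We have $D\le Q(G,b)\le D+n/b$. Adding edges or increasing $b$ cannot increase $Q$.

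### 2.4 Problem Setup: Universality at a Given Depth and Width

A pair $(d,w)$ is **deterministically universal** on $G$ if, for every continuous $F:([0,1]^s)^V\to(\mathbb R^s)^V$ and every $\varepsilon>0$, some MPGNN of depth $d$ and width $w$ satisfies $\|\mathcal N(X)-F(X)\|\le\varepsilon$ for all $X$. Let $d^*(G,w,s)$ be the least such $d$. Scalar targets are placed in the first output coordinate.

A randomized MPGNN with $R$ random bits is a family $(\mathcal N_\rho)_{\rho\in\{0,1\}^R}$ with an input-independent distribution on the seed $\rho$. The pair $(d,w)$ is **universal with $R$ bits and failure probability $p_f$** if, for every $F$ and $\varepsilon$, some such family satisfies
$$\Pr_\rho\big[\|\mathcal N_\rho(X)-F(X)\|>\varepsilon\big]\le p_f\quad\text{for every }X.$$
This is the per-instance guarantee of [8].

All our lower bounds use one kind of target. Let $A$ and $B$ be disjoint node sets of equal size, each in a fixed order, and let $x_A,x_B$ be their concatenated features. Define
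$$\mathrm{EQ}_{A,B}(X)=\|x_A-x_B\|\in[0,1].$$
This function is piecewise linear and $2$-Lipschitz. The constant $1/2$ approximates it with error $1/2$.

## 3 Deterministic Approximation Results

### 3.1 The Lower Bound

Infinite precision seems to make width irrelevant, since each node could round its features and all the results could be packed into one number. However, rounding is discontinuous, and every continuous substitute fails on some inputs. The first theorem shows that below the routing time such failures cannot be avoided.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $G$ be any graph, let $w\ge s$, and let $d\le c\,Q(G,w/s)/\log^2 n$. Then there are sets $A,B$ such that every MPGNN of depth $d$ and width $w$ satisfies, at every node $v$,*
$$\max_X\big|\mathcal N(X)_v-\mathrm{EQ}_{A,B}(X)\big|\ge\tfrac12 .$$
*In particular, $d^*(G,w,s)=\Omega(Q(G,w/s)/\log^2 n)$.*

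Appendix A contains the proof. From a permutation that is slow to route, we extract sets $A,B$ whose owners can simulate the network by exchanging fewer than $|A|s$ real numbers. The Borsuk-Ulam theorem then gives two distant inputs with $x_A=x_B$ and the same transcript. Taking $x_A$ from one and $x_B$ from the other fools the network.

### 3.2 The Upper Bound

The lower bound uses only equality tests, and general functions could be much harder. The next theorem shows that they are harder by at most logarithmic factors.

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ such that, for every graph $G$ and all $w\ge C_0s$,*
$$d^*(G,w,s)=O\big(Q(G,w/s)\log n\big).$$

Appendix B contains the proof. We round the input at $\Theta(ns)$ different thresholds, most of which are far from every discontinuity. Computing these roundings separately would take $\Theta(ns)$ coordinates per node. We instead obtain all of them as prefix sums after one continuous sorting pass. Most nodes then hold an exact code of a grid point near $X$. Each of these nodes evaluates one symbol of an erasure-coded version of $F(X)$, and a continuous decoder recovers the remaining symbols.

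The weights need not depend on $G$. Only finitely many graphs have node set $\{1,\dots,n\}$, so one integer coordinate $z$ can record a node's identifier and the edges it has learned. The sum of the messages $n^z$ determines the multiset of neighboring records. After $D+1$ layers every node knows $G$ and can select the appropriate local functions. Hence one network of depth $O(q\log n)$ and width $w+1$ serves all such graphs with $Q(G,w/s)\le q$, even if the target depends on the graph.

### 3.3 Consequences for Narrow Networks

At the smallest widths, the routing time reduces to a cut parameter.

**Corollary 3.3.** *Let $w\ge C_0s$ and $\phi=\phi(G)$. Then*
$$\frac{s}{8w\phi}\le d^*(G,w,s)\le O\Big(\frac{\log^4 n}{\phi}\Big).$$
*On graphs of bounded degree, the upper bound improves to $O(\log^2 n/\phi)$. If a virtual node adjacent to all nodes is added, depth $s/(16w\phi)$ is still necessary.*

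Appendix C contains the proof. At width $\Theta(s)$, a virtual node therefore saves at most a polylogarithmic factor on any graph. Adding the edges of a bounded-degree expander brings the depth of every graph down to $O(\log^2 n)$.

Two examples show why simpler parameters do not suffice. First, a star and a bounded-degree expander both have $\Theta(n)$ edges, constant conductance, and effective resistances $O(1)$. At width $\Theta(s)$, the star needs depth $\Omega(n)$ and the expander needs $O(\log^2 n)$.

Second, at larger widths, diameter and vertex expansion together no longer determine the depth. Take the $\sqrt n\times\sqrt n$ grid with a virtual node, and let $b=w/s=\sqrt n$. Then $D+1/(b\phi)=O(1)$. Now shift each row cyclically by half its length. Either some path of the routing has length $\Omega(\sqrt n)$, or all $n$ paths use the virtual node. Hence $Q=\Omega(\sqrt n)$.

## 4 Bounded-Error Randomized Approximation Results

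A randomized network needs only one rounding threshold, chosen at random. The threshold plays the role of the hash seed in [8].

**Theorem 4.1.** *For every graph $G$ and every $p_f\in(0,1)$, depth $2D$ and width $1$ are universal with $R=\lceil\log(ns/p_f)\rceil$ bits and failure probability $p_f$.*

By averaging over the seed, for any input distribution, some fixed network of this size is accurate on a set of probability at least $1-p_f$. The next theorem limits what a shorter seed can achieve. For our lower bound, $R$ bits act like multiplying the width by about $1+2p_f2^R$.

**Theorem 4.2.** *Suppose $(d,w)$ is universal on $G$ with $R$ bits and failure probability $p_f\in(0,1/2)$. Put $\ell=\lfloor2p_f2^R\rfloor+1$.*

1. *If $\ell w\ge s$, then $d=\Omega\big(Q(G,\ell w/s)/\log^2 n\big)$.*
2. *If $G$ is a tree, $n\ge4$ and $dw\le ns/32$, then $R\ge\log\frac{ns}{64\,p_f\,dw}$.*

Appendix D proves both theorems. On large stars, they determine the seed length at constant depth and width up to an additive constant.

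## 5 Discussion and Limitations

Our results identify a form of over-squashing that neither precision nor large weights can remove. Its cause is congestion at nodes along short routes. Rapid growth of receptive fields does not by itself limit expressive power, as expanders show. For rewiring, the results favor spreading traffic over many nodes rather than adding a hub.

The results also have limits. First, the bounds differ by a factor $O(\log^3 n)$, and our constants are large. Second, the upper bounds use identifiers, large lookup tables and numbers with $\Theta(ns)$ digits. They show that no substantially stronger lower bound follows from depth and width alone, and they say nothing about training or numerical stability. Third, Theorem 3.2 uses messages that depend on the receiver, and we do not characterize models without them. Finally, the lower bounds concern worst-case inputs. Theorem 4.1 shows that this is unavoidable unless precision or weights are restricted.

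## A Real-Valued Communication Background and Proof of Theorem 3.1

### A.1 Equality with Real Messages

Alice holds $a\in[0,1]^N$ and Bob holds $a'\in[0,1]^N$. They send $M$ real numbers in a fixed order. Each number is a continuous function of the sender's input and the earlier numbers. The transcript $\tau(a,a')\in\mathbb R^M$ is therefore continuous. The next lemma is the classical argument for Equality [30], with the pigeonhole principle replaced by topology.

**Lemma A.1.** *If $M<N$, there are $a,a'$ with $\|a-a'\|=1$ and $\tau(a,a)=\tau(a,a')=\tau(a',a')$.*

*Proof.* The Borsuk-Ulam theorem [23] states that a continuous map $S^{N-1}\to\mathbb R^M$ with $M<N$ identifies two antipodal points. Radial projection from the center identifies the boundary of $[0,1]^N$ with $S^{N-1}$, and the antipode of $a$ becomes $a'=\mathbf 1-a$. So some boundary point satisfies $\tau(a,a)=\tau(a',a')$. One coordinate of $a$ is $0$ or $1$, hence $\|a-a'\|=1$.

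Now run the protocol on $(a,a')$. By induction on the messages, Alice sends what she sends on $(a,a)$, and Bob sends what he sends on $(a',a')$. ∎

### A.2 From Bottlenecks to Protocols

**Definition A.2.** Let $d\ge0$ be an integer and $b>0$. A *$(d,b)$-bottleneck* consists of disjoint sets $A,B$ of equal size $k\ge1$ and a function $y:V\to\mathbb Z_{\ge0}$ vanishing on $A\cup B$, such that

1. every path $P$ from $A$ to $B$ has $|P|+y(P)>2d$;
2. $2b\,y(V)<k$.

We will use two special cases.

- **Distance.** If $D>2d$, two nodes at distance $D$ and $y=0$ form a bottleneck.
- **Separators.** Suppose $S$ is disjoint from $A\cup B$ and meets every path from $A$ to $B$. Then $y=2d\cdot\mathbf 1_S$ gives a bottleneck whenever $4bd|S|<k$.

**Lemma A.3.** *Let $(A,B,y)$ be a $(d,w/s)$-bottleneck. For every MPGNN of depth $d$ and width $w$, and every node $v$, there are inputs $X_0,X_1$ with $\mathrm{EQ}_{A,B}(X_i)=i$ on which $h_v^{(d)}$ is the same.*

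*Proof.* Alice holds $x_A$, Bob holds $x_B$, and all other features are zero. Let $p(v)$ be the minimum of $|P|+y(P)-y(v)$ over paths $P$ from $A$ to $v$. Then $p=0$ on $A$ and $p>2d$ on $B$. Also,
$$p(u)\le p(v)+y(v)+1\qquad\text{for adjacent }u,v. \tag{2}$$
For $0\le t\le d$, define
$$\mathcal A_t=\{v:p(v)\le2d-t\},\qquad\mathcal B_t=\{v:p(v)+y(v)>t\}.$$
Both sets shrink as $t$ grows. They cover $V$, because $2d-t\ge t$.

We maintain the invariant that Alice knows $h^{(t)}$ on $\mathcal A_t$ and Bob knows $h^{(t)}$ on $\mathcal B_t$. It holds at $t=0$, since $\mathcal A_0$ avoids $B$ and $\mathcal B_0$ avoids $A$. Let $1\le t\le d$.

***Alice's nodes.*** Let $v\in\mathcal A_t$. If $p(v)+y(v)\le2d-t$, then by (2) all neighbors of $v$ lie in $\mathcal A_{t-1}$, and Alice updates $v$ alone. Otherwise
$$p(v)\le2d-t<p(v)+y(v). \tag{3}$$
In this case $v\in\mathcal B_{t-1}$. Every neighbor outside $\mathcal A_{t-1}$ also lies in $\mathcal B_{t-1}$. So Bob can compute the sum of the messages from those neighbors to $v$. He sends these $w$ numbers, and Alice completes the update.

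***Bob's nodes.*** Let $v\in\mathcal B_t$. If $p(v)>t$, then by (2) every neighbor $u$ has $p(u)+y(u)>t-1$, and Bob updates $v$ alone. Otherwise
$$p(v)\le t<p(v)+y(v). \tag{4}$$
Then $v$ and all its neighbors outside $\mathcal B_{t-1}$ lie in $\mathcal A_{t-1}$. Alice sends the corresponding partial sum.

***Counting.*** For a fixed $v$, each of (3) and (4) holds for at most $y(v)$ values of $t$. The protocol thus sends at most $2w\,y(V)<ks$ numbers. Take $a,a'$ from Lemma A.1 with $N=ks$, and let $X_1$ correspond to $(a,a')$.

A party's knowledge is determined by its input and the transcript. So we can let $X_0$ correspond to $(a,a)$ if $v\in\mathcal A_d$, and to $(a',a')$ otherwise. ∎

### A.3 From Slow Routing to Bottlenecks

The following argument adapts [14] to node capacities.

**Lemma A.4.** *Let $b\ge1$. If $G$ has no $(d,b)$-bottleneck, then $d\ge1$ and $Q(G,b)=O(d\log^2 n)$.*

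*Proof.* By the distance case, $D\le2d$, so $d\ge1$. Let $H=\sum_{i=1}^n1/i=\Theta(\log n)$ and $T=\lceil64\cdot65\,dH^2\rceil\ge D$. Fix a permutation $\pi$. We claim that some distribution over routings of dilation at most $T$ gives every node an expected load of at most $bT$ paths. Suppose it does not exist. We construct a bottleneck in three steps.

***Step One: Duality.*** By the minimax theorem, there is $z:V\to\mathbb R_{\ge0}$ with $z(V)=1$ and $\sum_u\delta(u)>bT$. Here $\delta(u)$ is the minimum of $z(P)$ over paths from $u$ to $\pi(u)$ with $|P|\le T$.

For some $j$, the $j$-th largest value of $\delta$ exceeds $bT/(jH)$, since otherwise the sum would be at most $bT$. Let $U$ consist of $j$ nodes with $\delta(u)>bT/(jH)$.

***Step Two: Integer Weights.*** Put $y(v)=\lfloor jz(v)/(64b)\rfloor$, so that $y(V)\le j/(64b)$. Every path $P$ from $u\in U$ to $\pi(u)$ satisfies
$$|P|+1+y(P)>\frac{T}{64H}\ge65dH .$$
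For $|P|>T$ this is immediate. For $|P|\le T$, the left side is at least $jz(P)/(64b)$, which exceeds $T/(64H)$.

Remove from $U$ every $u$ with $y(u)>0$ or $y(\pi(u))>0$. At most $2y(V)\le j/2$ nodes are removed. Give each edge $\{u,v\}$ the length $1+(y(u)+y(v))/2$, and let $\mu$ be the shortest-path metric. A path whose endpoints have $y=0$ has length $|P|+y(P)$. So every remaining $u\in U$ has $\mu(u,\pi(u))>\Delta:=64dH$.

***Step Three: Two Distant Sets.*** We use the random partition of [7]. Choose $r$ uniformly from $[\Delta/4,\Delta/2]$, and independently order the nodes uniformly at random. Assign each node to the first node within distance $r$ of it. Every part has diameter at most $\Delta$.

Call $v$ *padded* if its closed ball of radius $2d$ lies in one part. Let $v'$ be the first node with $\mu(v,v')\le r+2d$. If $\mu(v,v')\le r-2d$, the whole ball is assigned to $v'$. So if $v$ is not padded, then for some $i$, the $i$-th nearest node to $v$ has distance within $2d$ of $r$ and precedes the $i-1$ nearer ones. The probability of this is at most
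$$\sum_{i=1}^n\frac{16d}{\Delta}\cdot\frac1i=\frac14 .$$

Color the parts red or blue independently and uniformly. Let $A$ be the set of $u\in U$ such that $u$ is padded and red, and $\pi(u)$ is padded and blue. The nodes $u$ and $\pi(u)$ always lie in different parts, so $u\in A$ with probability at least $1/8$. Fix an outcome with $k=|A|\ge j/16$, and put $B=\pi(A)$.

All nodes within distance $2d$ of $A$ are red, so $\mu(A,B)>2d$. Also $2b\,y(V)\le j/32<k$. This is a $(d,b)$-bottleneck, and the contradiction proves the claim.

***Rounding.*** Sample the $n$ paths independently from their marginal distributions. The load of a node is a sum of independent indicators with mean at most $bT$. By the Chernoff bound, it reaches $6bT$ with probability at most $2^{-6bT}<1/n$. Hence some routing has dilation at most $T$ and congestion at most $6bT$. This gives $Q(G,b)\le7T$. ∎

### A.4 Proof of Theorem 3.1

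For a small enough $c$, Lemma A.4 provides a $(d,w/s)$-bottleneck $(A,B,y)$. By Lemma A.3, node $v$ has the same output on two inputs where the target equals $0$ and $1$. One of the two errors is at least $1/2$. ∎

## B Exchange Algorithms and Proof of Theorem 3.2

### B.1 Exchange Algorithms and Three Tools

An *exchange algorithm* has one processor for each node, with a state of $O(s)$ real numbers. In each round, processor $v$ sends $O(s)$ numbers to processor $\pi(v)$, where the permutation $\pi$ depends only on the round. All local computations are continuous. By König's edge-coloring theorem, any fixed pattern in which each processor sends and receives $O(1)$ such vectors takes $O(1)$ rounds.

**Lemma B.1 (Sorting [2, 5, 16]).** *There is a comparator network of depth $O(\log n)$ that sorts $n$ keys. Suppose each wire instead carries a sorted block of $L$ keys, and each comparator sorts the union of its two blocks and splits it into a lower and an upper half. Then the network sorts all $nL$ keys.*

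**Lemma B.2 (Scheduling [19]).** *Suppose packets in a directed network follow edge-simple walks of length at most $\Lambda$, and each edge is used by at most $\Gamma$ walks. There is a schedule of $O(\Gamma+\Lambda)$ steps in which each packet crosses at most one edge per step. A packet that has started but not finished waits in the queue of the last edge it crossed, and each such queue holds at most $c_0$ packets, for an absolute constant $c_0$.*

The third tool is the standard expansion property behind expander codes [26].

**Lemma B.3 (Checks).** *Let $\alpha=2^{-24}$. There is a family $\mathcal C$ of at most $n/2$ subsets of $V$, called checks, with the following properties. Each check has at most $32$ nodes, and each node lies in at most $8$ checks. For every $S\subseteq V$ with $|S|\le\alpha n$, at least half of the nodes of $S$ lie in a check containing no other node of $S$.*

*Proof.* If $\alpha n<1$, take the empty family. Otherwise, let each node make $8$ independent uniform choices among $\lfloor n/4\rfloor\ge n/8$ checks and join the chosen ones.

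If a set of $i$ nodes meets fewer than $6i$ checks, then at least $2i$ of its choices repeat an earlier choice. This has probability at most $2^{8i}(64i/n)^{2i}$. Multiplying by $\binom ni\le(en/i)^i$ gives at most $4^{-i}$ when $i\le\alpha n$. So in some outcome, every $S$ with $|S|\le\alpha n$ meets at least $6|S|$ checks.

Split the checks into pieces of size at most $32$. This adds at most $8n/32$ checks and preserves the property. A set $S$ has at most $8|S|$ incidences, so at least $4|S|$ checks meet it exactly once. These checks involve at least $|S|/2$ nodes of $S$. ∎

### B.2 A Universal Exchange Algorithm

**Lemma B.4.** *For every continuous $F$ and every $\varepsilon>0$, there is an exchange algorithm with $O(\log n)$ rounds in which, on every input $X$, each processor $v$ outputs $F(X)_v$ with error at most $\varepsilon$. The implied constants are absolute.*

*Proof.* Identify $V$ with $\{1,\dots,n\}$. Put $N=ns$, and write $\xi_1,\dots,\xi_N$ for the scalar coordinates of $X$.

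***Step One: Encoding the Target.*** The vectors in $\mathbb R^V$ that sum to zero on every check form a subspace of dimension at least $\lceil n/2\rceil$. So there is a set $I$ of $\lceil n/2\rceil$ coordinates and a linear map that extends any values on $I$ to a vector in this subspace.

Assign at most two of the vectors $F(X)_v$ to each element of $I$, padding with zeros. Apply the linear extension to each of the $2s$ coordinates. This gives continuous functions $Y_v(X)\in\mathbb R^{2s}$ with
$$\sum_{v\in C}Y_v(X)=0\qquad\text{for all }C\in\mathcal C. \tag{5}$$
It suffices for each processor $v$ to approximate $Y_v(X)$ within $\varepsilon$, since $O(1)$ more rounds then deliver the outputs.

Let $r=\lceil\log n\rceil$ and $\delta=\varepsilon/32^r$. By uniform continuity, choose an even integer $m$ such that $\|X-X'\|\le1/m$ implies $\|Y(X)-Y(X')\|\le\delta$. For $Z\in\{0,\dots,m\}^N$, put
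$$\mathrm{code}(Z)=\sum_{i=1}^N(m+1)^{i-1}Z_i .$$
The code is injective. Interpolation therefore gives continuous functions $T_v:\mathbb R\to\mathbb R^{2s}$ with $T_v(\mathrm{code}(Z))=Y_v(Z/m)$.

***Step Two: Records.*** Let $K=2/\alpha$, $M=KN$ and $\eta=1/(2M)$. For $\xi\in[0,1]$, define the *key*
$$\kappa(\xi)=\mathrm{dist}(m\xi,2\mathbb Z)\in[0,1].$$
Choose continuous functions $\mathrm{ev},\mathrm{od}:[0,1]\to\mathbb R$ such that

- $\mathrm{ev}(\xi)$ is the even integer nearest to $m\xi$ whenever $\kappa(\xi)\le1-\eta$;
- $\mathrm{od}(\xi)$ is the odd integer nearest to $m\xi$ whenever $\kappa(\xi)\ge\eta$.

Such functions exist because each condition prescribes constants on finitely many disjoint closed intervals. The prescribed values lie in $\{0,\dots,m\}$ and are within $1$ of $m\xi$.

Coordinate $i$ creates a *data record* with key $\kappa(\xi_i)$ and payload
$$(m+1)^{i-1}\big(\mathrm{ev}(\xi_i),\mathrm{od}(\xi_i)\big)\in\mathbb R^2 .$$
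We add $M$ *dummy records* with keys $1/M,2/M,\dots,1$ and payload zero, $Ks$ of them per processor. Each processor now holds $L=(K+1)s$ records.

***Step Three: Continuous Sorting.*** Swapping payloads is discontinuous when two keys tie, so we blend them. Given records $(\kappa,\sigma)$ and $(\kappa',\sigma')$, put
$$\theta=\min\Big\{1,\max\Big\{0,\frac12+\frac{\kappa'-\kappa}{2\eta}\Big\}\Big\}.$$
The *soft comparator* outputs
$$\big(\min\{\kappa,\kappa'\},\ \theta\sigma+(1-\theta)\sigma'\big)\quad\text{and}\quad\big(\max\{\kappa,\kappa'\},\ (1-\theta)\sigma+\theta\sigma'\big).$$
It is continuous, orders the keys exactly, and preserves the sum of the payloads. If the keys differ by at least $\eta$, each payload stays with its own key.

Sort each processor's block and then run Lemma B.1, implementing every local sort by a fixed network of soft comparators. This takes $O(\log n)$ rounds. Let $(\kappa_j,\sigma_j)$ be the final record in position $j$, for $1\le j\le N+M$, and put $\kappa_0=0$. The processor holding position $j$ computes
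$$\lambda_j=\max\Big\{0,\frac{\kappa_j-\kappa_{j-1}}{\eta}-1\Big\},\qquad z_j=\sum_{i<j}(\sigma_i)_1+\sum_{i\ge j}(\sigma_i)_2 .$$
The prefix and suffix sums take $O(\log n)$ rounds by recursive doubling. Sorting fractional parts is the classical way to locate a point in Kuhn's triangulation [18]. The next claim shows that blending does not disturb the grid points that receive positive weight.

**Claim.** *If $\lambda_j>0$, then $z_j=\mathrm{code}(Z)$ for some $Z\in\{0,\dots,m\}^N$ with $\|Z/m-X\|\le1/m$.*

To prove the claim, call a record *low* if its key is at most $\kappa_{j-1}$, and *high* if its key is at least $\kappa_j$. The multiset of keys never changes, so at every moment each record is low or high. A low key and a high key differ by more than $\eta$.

A comparator acting on two records of the same kind preserves their kind and their total payload. A comparator acting on records of different kinds moves each payload with its key. Hence the total low payload and the total high payload are both invariant. At the end, the low records occupy exactly the positions below $j$. Therefore
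$$z_j=\sum_{i:\ \kappa(\xi_i)\le\kappa_{j-1}}(m+1)^{i-1}\mathrm{ev}(\xi_i)\ +\sum_{i:\ \kappa(\xi_i)\ge\kappa_j}(m+1)^{i-1}\mathrm{od}(\xi_i).$$
Low keys are at most $1-\eta$ and high keys are at least $\eta$. So every value of $\mathrm{ev}$ or $\mathrm{od}$ in this sum is one of the prescribed integers, which proves the claim.

***Step Four: Initial Estimates.*** Processor $v$ sums over its own positions to obtain
$$\omega_v=\sum_j\lambda_j,\qquad g_v=\sum_j\lambda_jT_v(z_j).$$
By the claim and the choice of $m$,
$$\|g_v-\omega_vY_v(X)\|\le\delta\,\omega_v . \tag{6}$$

Call $v$ *weak* if $\omega_v<1$. At least $M-N$ of the intervals $((i-1)/M,\,i/M)$ contain no data key, and each of these yields a position with $\lambda_j=1$. So at most $2N$ positions have $\lambda_j<1$. All $L$ positions of a weak processor are of this kind. Hence at most $2N/L=2n/(K+1)\le\alpha n$ processors are weak.

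***Step Five: Continuous Erasure Decoding.*** Repeat the following simultaneous update $r$ times:
$$\omega_v'=\omega_v+\sum_{C\ni v}\ \prod_{u\in C\setminus\{v\}}\omega_u,\qquad g_v'=g_v-\sum_{C\ni v}\ \sum_{u\in C\setminus\{v\}}g_u\prod_{u'\in C\setminus\{u,v\}}\omega_{u'} .$$
The update is polynomial, and it takes $O(1)$ rounds because each processor shares a check with $O(1)$ others.

Write $e_v=g_v-\omega_vY_v(X)$. By (5),
$$e_v'=e_v-\sum_{C\ni v}\ \sum_{u\in C\setminus\{v\}}e_u\prod_{u'\in C\setminus\{u,v\}}\omega_{u'} .$$
So if $\|e_u\|\le\gamma\omega_u$ for all $u$, then $\|e_v'\|\le32\gamma\omega_v'$ for all $v$. Starting from (6), we end with $\|e_v\|\le\varepsilon\omega_v$.

The weights never decrease. If $v$ is the only weak processor in some check, then $\omega_v'\ge1$. By Lemma B.3, each update at least halves the number of weak processors, so none is left after $r$ updates. The continuous expression $g_v/\max\{1,\omega_v\}$ is then within $\varepsilon$ of $Y_v(X)$. ∎

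### B.3 Proof of Theorem 3.2

Let $b=w/s$ and $Q=Q(G,b)\ge1$. By Lemma B.4, it suffices to implement one exchange round in $O(Q)$ layers. Take a routing of the round's permutation with dilation at most $Q$ and congestion at most $bQ$.

Give each node $J$ *slots*, where $J$ is chosen below, and divide the paths through the node evenly among its slots. Build an auxiliary network with one hub and, for each slot, a separate directed triangle through the hub. Replace each path by the walk that traverses the triangles of its slots in order. These walks are edge-simple and have length at most $3(Q+1)$. Each edge is used at most $\lceil bQ/J\rceil$ times. Lemma B.2 gives a schedule with $O(Q+bQ/J)$ steps.

Regard a packet as located at $v$ if the last edge it crossed belongs to a triangle of $v$. Before it starts, it is located at its source. In each step a packet either stays in place or moves along one edge of $G$. A node holds at most $3c_0J$ packets in transit, one that has not started, and one that has finished. Together with the processor's own state, these occupy $O(Js)$ coordinates. If $C_0$ is large enough, we can choose an integer $J=\Theta(b)$ with $J\ge1$ so that they fit in $\mathbb R^w$. The schedule then has $O(Q)$ steps.

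The schedule does not depend on $X$. So at each step we can assign disjoint coordinate blocks in advance to the packets at each node. The function $\mathrm{MSG}_{u,v}$ copies the packets moving from $u$ to $v$ into their new blocks and is zero elsewhere. The sum in (1) therefore keeps the packets separate. The function $\mathrm{UPD}_v$ combines them with the packets that stay, and at the last step it performs the processor's local computation. ∎

## C Proof of Corollary 3.3

**Lower Bound.** By Lemma A.3, a universal pair $(d,w)$ admits no $(d,w/s)$-bottleneck. In particular $d\ge1$, which settles the case $\phi>1/2$.

Otherwise, let $U$ attain $\phi$ and put $S=\partial U$. At least $n-\frac32|U|\ge|U|/2$ nodes lie outside $U\cup S$. Choose $A\subseteq U$ and $B\subseteq V\setminus(U\cup S)$, both of size $\lceil|U|/2\rceil$. The separator case gives $4(w/s)d|S|\ge|U|/2$, that is, $d\ge s/(8w\phi)$. If there is a virtual node, add it to $S$. Since $|S|\ge1$, this at most doubles $|S|$.

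**Upper Bound.** Put $\beta=\lceil2/\phi\rceil$ and $t^*=\beta\lceil\log n\rceil$. Since $\phi\le2$, we have $t^*=O(\log n/\phi)$. We show that $G$ has no $(t^*,1)$-bottleneck.

Suppose $(A,B,y)$ is one. Define $p$ as in Lemma A.3, and for integers $t\ge0$ let
$$U_t=\{v:p(v)+y(v)\le t\}\supseteq A .$$
By (2), a node $v\in\partial U_t$ satisfies $p(v)\le t+1\le p(v)+y(v)$. If $y(v)=0$, this holds for only one $t$, and then $v\in U_{t+1}\setminus U_t$. If $y(v)>0$, it holds for at most $2y(v)$ values of $t$. Hence, whenever $|U_{t+\beta}|\le n/2$,
$$2|U_t|\le\sum_{i=t}^{t+\beta-1}|\partial U_i|\le|U_{t+\beta}|-|U_t|+2y(V)\le|U_{t+\beta}| .$$
The last step uses $2y(V)<|A|\le|U_t|$. The size thus doubles every $\beta$ steps until it exceeds $n/2$, so $|U_{t^*}|>n/2$.

The same argument applies starting from $B$, and the two resulting sets share a node. This yields a path from $A$ to $B$ with $|P|+y(P)\le2t^*$, a contradiction. Lemma A.4 now gives $Q(G,w/s)\le Q(G,1)=O(\log^3 n/\phi)$, and Theorem 3.2 applies.

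For bounded degree, we use a theorem of Leighton and Rao [20]: in a bounded-degree graph with edge expansion $\psi$, every permutation has a routing with dilation and edge congestion $O(\log n/\psi)$. Since $\psi\ge\phi$ and the degree is bounded, $Q(G,1)=O(\log n/\phi)$. ∎

## D Proofs of Theorem 4.1 and Theorem 4.2

**Proof of Theorem 4.1.** Choose $m$ such that $\|X-X'\|\le1/m$ implies $\|F(X)-F(X')\|\le\varepsilon$. Let $q:\mathbb R\to\mathbb R$ be the continuous function that equals $\lfloor t\rfloor$ when the fractional part of $t$ is at most $1-2^{-R}$, and is linear on the remaining intervals. Draw $\rho$ uniformly from $\{0,\dots,2^R-1\}$. For each scalar coordinate $\xi_i$ of $X$, put
$$Z_i=q(m\xi_i+\rho2^{-R}).$$

For each $i$, at most one seed places the fractional part in $(1-2^{-R},1)$. So with probability at least $1-ns2^{-R}\ge1-p_f$, we have $Z\in\{0,\dots,m\}^{ns}$ and $\|Z/m-X\|\le1/m$.

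Each node encodes its features as its own part of the sum $\sum_i(m+1)^{i-1}Z_i$. Fix a breadth-first tree. For $D$ layers, every non-root node passes its value to its parent and replaces it by the sum received, while the root accumulates. Another $D$ layers copy the total to all nodes. The decoder at $v$ is a continuous function that maps $\mathrm{code}(Z)$ to $F(Z/m)_v$. ∎

**Proof of Theorem 4.2.** We first show that $G$ has no $(d,\ell w/s)$-bottleneck. Suppose $(A,B,y)$ is one, and take a randomized network for the target $\mathrm{EQ}_{A,B}$ with $\varepsilon=1/3$.

Since $p_f<1/2$, we have $\ell\le2^R$. The $\ell$ most likely seeds have total probability at least $\ell2^{-R}>2p_f$. Running their networks side by side gives one MPGNN of width $\ell w$. Fix a node $v$. Lemma A.3 yields inputs $X_0,X_1$, with target values $0$ and $1$, that none of these $\ell$ networks distinguishes at $v$. Each of the $\ell$ seeds therefore fails on $X_0$ or on $X_1$. One of the two inputs has failure probability above $p_f$, a contradiction.

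Part 1 now follows from Lemma A.4.

For part 2, the distance case gives $d\ge1$. A tree has a node whose removal leaves components of size at most $n/2$. Add these components to a group in decreasing order of size until the group has at least $(n-1)/3$ nodes. For $n\ge4$, both this group and the remaining components have at least $n/4$ nodes. The separator case with $|S|=1$ gives $4\ell wd/s\ge n/4$, so $\ell\ge ns/(16dw)\ge2$. Hence
$$2p_f2^R\ge\ell-1\ge\frac{\ell}{2}\ge\frac{ns}{32\,dw},$$
and taking logarithms completes the proof. ∎
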